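\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\title[Read length bounds for metagenomics]{Short proofs of Herring's read length bounds for shotgun metagenomics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In shotgun metagenomics, several DNA sequences must be recovered from a single pool of short reads. Herring studied this problem for $M$ independent random genomes of length $N$, each with IID letters, when all reads of length $L$ are observed. We give short, self-contained proofs of both main theorems of that work. The first says that, if the R\'enyi entropies of the letter distributions are bounded away from zero and $L$ exceeds an explicit multiple of $\log(MN)$, then the genomes are identifiable with probability tending to one as $N\to\infty$. The second says that, if $M\geq 2$, $L<N$, the cross-entropies are bounded away from zero and infinity, and $L$ is below a smaller multiple of $\log(MN)$, then this probability tends to zero. For the second theorem, we replace the second moment method and all the accompanying error estimates by one family of independent trials. This also removes a restriction on the growth of $M$, and it improves the constant when the two cross-entropy bounds differ.
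\end{abstract}

\maketitle

\section{Introduction}

A sample of soil or seawater contains the DNA of many organisms. Shotgun sequencing of such a sample returns short fragments, called reads, with no record of the genome or the position they came from. The genomes have to be inferred from the way the reads overlap, and a basic question is how long the reads must be for this to be possible.

For one random genome the answer is well understood \cite{AMRW,DFS,MBT}, and Mossel and Ross \cite{MR} extended the question to labeled graphs. Herring \cite{H} considered many genomes, each with its own letter distribution, and proved an identifiability theorem and a non-identifiability theorem. Levick and Shomorony \cite{LS} later found sharper bounds for polynomially many uniform binary sequences; their negative result is that the probability of failure does not tend to zero. The negative results of both papers use the second moment method, as do the recent proofs for a single sequence in \cite{DL,GGJ}.

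This paper gives simpler proofs of Herring's two theorems. The main simplification is in the non-identifiability theorem (Theorem \ref{Thm2}). The original proof, which uses eight lemmas, first finds a repeat shared by two genomes by means of a variance estimate. It then bounds the probability of several coincidences that could make the repeat harmless. We fix a pairing of the genomes, cut each pair into disjoint blocks, and look for a block consisting of a mismatch, $L-1$ matches, and another mismatch. Such a block always destroys identifiability, and the blocks are independent, so neither estimate is needed. For the identifiability theorem (Theorem \ref{Thm1}) the gain is more modest. We keep the usual strategy of excluding repeats, but we handle all repeats with one short estimate and do without the two results that \cite{H} quotes from \cite{MBT,MR}.

Section \ref{sec2} describes the model and states the theorems. Section \ref{sec3} contains two deterministic lemmas, and Sections \ref{sec4} and \ref{sec5} prove the theorems. Section \ref{sec6} discusses the origins of the argument and its limits.

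\section{Problem formulation and main results}\label{sec2}

\subsection{Probabilistic formulation of metagenomics}

We use the model of \cite{H}. Fix a finite alphabet $\mathcal{A}$. A \emph{metagenomics problem} is a tuple $(M,N,L,P)$, where $M,N,L$ are positive integers and $P=(p^1,\dots,p^M)$ is a list of probability distributions on $\mathcal{A}$. We always assume $L\leq N$, as is implicit in \cite{H}, since otherwise there are no reads. The \emph{sample} $X=(X^1,\dots,X^M)$ consists of $M$ words of length $N$, called \emph{genomes}. All $MN$ letters are independent, and those of $X^m$ have distribution $p^m$.

An \emph{$\ell$-segment} is a string of $\ell$ consecutive letters of a genome, and a \emph{read} is an $L$-segment. Let $\mathcal{R}(X)$ be the multi-set of all $M(N-L+1)$ reads. The sample $X$ is \emph{identifiable} if every $X'\in(\mathcal{A}^N)^M$ with $\mathcal{R}(X')=\mathcal{R}(X)$ is obtained by reordering the genomes of $X$. We call this event $I$, or $I_n$ for the $n$th problem in a sequence.

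For distributions $p$ and $p'$ on $\mathcal{A}$, the cross-entropy of \cite{H} and the second order R\'enyi entropy are
\[
F(p,p')=-\log\sum_{a\in\mathcal{A}}p(a)p'(a)
\qquad\text{and}\qquad H_2(p)=F(p,p).
\]
Thus independent letters with distributions $p$ and $p'$ agree with probability $e^{-F(p,p')}$.

\subsection{Identifiability result}

The first theorem says that long reads determine the sample.

\begin{thm}\label{Thm1}
Let $(M_n,N_n,L_n,P_n)$, $n\geq1$, be metagenomics problems, and let $H_*>0$ be a constant. Assume that
\begin{enumerate}
\item $H_2(p_n^m)\geq H_*$ for all $n$ and $m$, and
\item $L_n-\dfrac{2}{H_*}\log(M_nN_n)\to\infty$.
\end{enumerate}
Then $\mathbb{P}(I_n)\to1$.
\end{thm}

This contains \cite[Theorem 1]{H}. That theorem assumes (1), together with $N_n\to\infty$ and $L_n\geq\frac{2(1+\epsilon)}{H_*}\log(M_nN_n)$ for some $\epsilon>0$ and all large $n$. The difference in (2) is then at least $\frac{2\epsilon}{H_*}\log(M_nN_n)$, which tends to infinity.

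\subsection{Non-identifiability result}

The second theorem says that short reads leave the sample ambiguous.

\begin{thm}\label{Thm2}
Let $(M_n,N_n,L_n,P_n)$, $n\geq1$, be metagenomics problems with $M_nN_n\to\infty$, and let $\epsilon>0$ and $0<F_*\leq F^*<\infty$ be constants. Assume that for all large $n$,
\begin{enumerate}
\item $M_n\geq2$ and $L_n<N_n$,
\item $F_*\leq F(p_n^m,p_n^{m'})\leq F^*$ whenever $m\neq m'$, and
\item $L_n\leq\dfrac{1-\epsilon}{F^*}\log(M_nN_n)$.
\end{enumerate}
Then $\mathbb{P}(I_n)\to0$.
\end{thm}

This contains \cite[Theorem 2]{H}. That theorem assumes $N_n\to\infty$, $M_n\geq2$, and $L_n\leq\delta N_n$ for a fixed $\delta<1$, and it requires (2) for $m=m'$ as well. It also assumes $\log(M_n)/N_n\to0$, which we do not need. Finally, in place of the constant $1/F^*$ in (3), it has
\[
\min\left(\frac1{F^*},\frac1{2F^*-F_*}\right),
\]
which is never larger, and is strictly smaller when $F_*<F^*$.

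\section{Background, notation, and preliminary results}\label{sec3}

Both theorems depend on repeated $(L-1)$-segments. The first lemma is the standard observation that unique overlaps force the assembly; compare \cite[Section 2.2]{MR} and \cite[Lemma 3.1]{H}.

\begin{lemma}\label{lem:paths}
If $L\geq2$ and no word occurs twice as an $(L-1)$-segment of $X$, then $X$ is identifiable.
\end{lemma}

\begin{proof}
The reads are distinct. Take them as the vertices of a directed graph, with an edge $u\to v$ when the last $L-1$ letters of $u$ are the first $L-1$ letters of $v$. By hypothesis, this happens exactly when $v$ is the read following $u$ in the same genome. So the graph consists of $M$ disjoint directed paths with $N-L+1$ vertices each, and these paths spell the genomes of $X$.

Suppose $\mathcal{R}(X')=\mathcal{R}(X)$. The successive reads of a genome of $X'$ form a walk with $N-L+1$ vertices, which must be one of the paths in its entirety. Every read is used, so the $M$ genomes of $X'$ give all $M$ paths. Hence $X'$ is a reordering of $X$.
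\end{proof}

The same graph shows that the greedy algorithm succeeds on such a sample, as noted in \cite{H}. This algorithm starts from the reads and merges two fragments of largest overlap until $M$ fragments remain. Two disjoint subpaths share no read, so they overlap in at most $L-1$ letters, and an overlap of $L-1$ letters is an edge joining them. Such an edge exists while more than $M$ subpaths remain, so every merge is correct.

The second lemma exchanges the tails of two genomes at a repeat. Exchanges of this kind go back to Ukkonen \cite{U}, and this one is used in \cite[Lemma 3.4]{H} and \cite{LS}. The version in \cite{H} includes a condition on the other $M-2$ genomes, which becomes unnecessary once we count multiplicities.

\begin{lemma}\label{lem:swap}
Suppose that two genomes of $X$ have the form $awb$ and $cwd$, where the word $w$ has length $L-1$, the words $a$ and $c$ have equal length, $a\neq c$, and $b\neq d$. Then $X$ is not identifiable.
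\end{lemma}

\begin{proof}
Replace these two genomes by $awd$ and $cwb$, which also have length $N$. Since $w$ has length $L-1$, the reads of either pair are, with multiplicity, those of the four words $aw$, $cw$, $wb$ and $wd$. So the multi-set of reads is unchanged. Neither new genome equals $awb$, so the new sample has fewer copies of $awb$ than $X$ does, and it is not a reordering of $X$.
\end{proof}

\section{Proof of identifiability result}\label{sec4}

From now on we take $n$ large and omit it from the notation.

\begin{proof}[Proof of Theorem \ref{Thm1}]
Put $k=L-1$ and $\theta=e^{-H_*/2}<1$. By (1), each $p^m$ has Euclidean norm at most $\theta$. Hence a letter takes any prescribed value with probability at most $\theta$. By the Cauchy--Schwarz inequality, the letters at two different places agree with probability at most $\theta^2$.

Write the genomes end to end as one word $y_1\dots y_{MN}$. If a $k$-segment of $X$ is repeated, then for some $i,d\geq1$ with $i+d+k-1\leq MN$ we have
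\begin{equation}\label{eq:repeat}
y_{i+r}=y_{i+d+r}\qquad(r=0,\dots,k-1).
\end{equation}
Fix $i$ and $d$, and let $h=\min(d,k)$. The first $h$ equations involve disjoint pairs of letters, so they all hold with probability at most $\theta^{2h}$. In each later equation, the letter $y_{i+d+r}$ lies to the right of every other letter used so far. Conditionally on all letters to its left, it takes the required value with probability at most $\theta$. Therefore \eqref{eq:repeat} has probability at most
\begin{equation}\label{eq:bound}
\theta^{2h}\theta^{k-h}=\theta^{k+h}\leq\theta^{k+d}+\theta^{2k}.
\end{equation}
Summing over $i,d\leq MN$ and applying Lemma \ref{lem:paths}, we get
\[
1-\mathbb{P}(I)\leq\frac{MN\theta^{k}}{1-\theta}+\bigl(MN\theta^{k}\bigr)^2.
\]
Hypothesis (2) says precisely that $MN\theta^k\to0$.
\end{proof}

\section{Proof of non-identifiability result}\label{sec5}

We look for the configuration of Lemma \ref{lem:swap} in a form that can be recognized from $L+1$ consecutive positions of two genomes. Here is an example with $L=4$:
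\[
\begin{array}{c|ccccc|c}
\cline{2-6}
\cdots&\mathbf{A}&C&G&T&\mathbf{G}&\cdots\\
\cdots&\mathbf{T}&C&G&T&\mathbf{C}&\cdots\\
\cline{2-6}
\end{array}
\]

\begin{proof}[Proof of Theorem \ref{Thm2}]
View the sample as an $M\times N$ array whose rows are the genomes. Cut it into disjoint blocks of two consecutive rows and $L+1$ consecutive columns, discarding any remainder. By (1) and the inequality $\lfloor x\rfloor\geq x/2$ for $x\geq1$, the number of blocks is
\[
K=\left\lfloor\frac M2\right\rfloor\left\lfloor\frac N{L+1}\right\rfloor\geq\frac{MN}{8(L+1)}.
\]

Call a block a \emph{crossing} if its two rows differ in the first and last columns and agree in the $L-1$ columns between them. If there is a crossing, then Lemma \ref{lem:swap} applies with $w$ the common middle word: the first column gives $a\neq c$, and the last gives $b\neq d$. So an identifiable sample has no crossing.

In a block in rows $m$ and $m+1$, the columns agree independently, each with probability $s=e^{-F(p^m,p^{m+1})}$. Let $\kappa=(1-e^{-F_*})^2>0$. By (2) and (3), the block is a crossing with probability
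\[
(1-s)^2s^{L-1}\geq\kappa e^{-LF^*}\geq\kappa(MN)^{\epsilon-1}.
\]
The blocks are disjoint, hence independent, and so
\[
\mathbb{P}(I)\leq\bigl(1-\kappa(MN)^{\epsilon-1}\bigr)^K
\leq\exp\left(-\frac{\kappa\,(MN)^{\epsilon}}{8(L+1)}\right).
\]
This tends to zero, because $MN\to\infty$ and $L\leq\log(MN)/F^*$.
\end{proof}

\section{Discussion and future work}\label{sec6}

We close with the sources of the ideas used above and a question that they leave open.

\textit{Overlapping Repeats.} For a single letter distribution, the bound $\theta^{k+h}$ in \eqref{eq:bound} appears in \cite[Section 3.2]{MR}. It is obtained there by grouping the letters into classes that must be constant and comparing power sums; see also \cite[Lemma 11]{MBT}. Exposing the letters in order is the device used for uniform labels in \cite[Section 3.1]{MR}.

\textit{Disjoint Blocks.} Cutting a sequence into independent blocks is the classical way to find a long run of heads, as in the Erd\H{o}s--R\'enyi law \cite{ER}. A mismatch is used to mark the start of a repeat in \cite{AMRW}, and the blocking configurations of \cite[Section 3.1]{MR} include a mismatch that makes an exchange non-trivial. The proofs in \cite{DL,GGJ,MR} also use disjoint blocks, but they compare each block with many others and then compute a second moment. Our observation is that Herring's theorem needs only one comparison per segment, with a partner chosen in advance, and that a mismatch at each end makes the whole obstruction visible inside that comparison.

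\textit{Sharper Thresholds.} We do not close the gap between Theorems \ref{Thm1} and \ref{Thm2}. Our proof uses only $\lfloor M/2\rfloor$ of the $\binom M2$ pairs of genomes, which is enough for a bound in terms of $\log(MN)$. For uniform binary genomes with $M$ a fixed power of $N$, Levick and Shomorony \cite{LS} use all pairs and obtain a failure probability bounded away from zero for read lengths up to $(1-\epsilon)\log_2(M^2N)$. It would be interesting to determine the exact threshold when the genomes have different letter distributions.

\end{document}
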